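\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\e}{\varepsilon}
\newcommand{\W}{\mathbf W}
\newcommand{\R}{\mathbf R}
\newcommand{\F}{\mathbf F}
\newcommand{\A}{\mathbb A}
\newcommand{\D}{\mathcal D}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\title{Low-rank Richardson iteration for radiative transfer in isotropically scattering slabs: rank and iteration bounds uniform in the medium}
\author{Claude}
\date{Autonomous unpublished manuscript}

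\begin{document}
\maketitle

\begin{abstract}
Low-rank iterations reduce the cost of solving the radiative transfer equation. The available estimates for their ranks, however, presuppose a decay of singular values, and their constants degenerate in diffusive and in thin media. We remove both restrictions for the even-parity equation in plane-parallel geometry with isotropic scattering. Deflation and a dyadic splitting of the directions give a system with condition number at most $16/3$, for every optical thickness, every scattering ratio, and every tensor product Galerkin space containing the constants. For sources of fixed separation rank that are bounded in angle, and square-integrable inflow data, a soft-thresholded Richardson iteration approximates the Galerkin solution to energy error $\e$ in $O(\log(\D/\e))$ steps, with iterates of rank $O(\log^2(\D/\e))$. Here $\D$ measures the size of the data and of the solution, and the constants depend neither on the medium nor on the mesh. The order of the rank bound is optimal: it is necessary for the exact solution whenever a source-free slab is lit isotropically from one side and the scattering ratio is H\"older continuous at that side.
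\end{abstract}

\noindent\textbf{Key words.} radiative transfer, low-rank approximation, soft thresholding, deflation, diffusion limit

\noindent\textbf{AMS subject classifications.} 65F08, 65F10, 65F55, 65N22, 65N30

\section{Introduction}
The propagation of radiation through tissue, clouds and other layered media is described by the radiative transfer equation in plane-parallel geometry \cite{DM79}. If scattering is isotropic and the source is even in the direction, the even part $u$ of the specific intensity satisfies
\begin{equation}\label{eq:rte}
\begin{aligned}
-\partial_z\Big(\frac{\mu^2}{\sigma_t}\partial_z u\Big)+\sigma_t u&=\sigma_s Su+q&&\text{in }\Omega:=(0,Z)\times(0,1),\\
u+\frac{\mu}{\sigma_t}\partial_n u&=g&&\text{on }\partial\Omega_-:=\{0,Z\}\times(0,1).
\end{aligned}
\end{equation}
Here $z$ is the depth, $\mu$ is the cosine of the polar angle, $\sigma_t(z)$ and $\sigma_s(z)$ are the attenuation and scattering coefficients, and $Su=\int_0^1u\,d\mu$. A Galerkin method with $J$ spatial and $N$ angular basis functions \cite{ES12} has $JN$ unknowns, whereas an approximation of rank $r$ needs only $r(J+N)$ numbers. Sparse tensor products \cite{WHS08} and, for time-dependent problems, dynamical low-rank approximation \cite{PMF20} pursue similar savings.

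Our starting point is the work of Bachmayr, Bardin and Schlottbom \cite{BBS}. They use exponential sums to transform the Galerkin system for \eqref{eq:rte} into a matrix equation, and solve it by the soft-thresholded Richardson iteration of \cite{BS17}. Their main theorem \cite[Section~4.1]{BBS} states that the iteration converges and that, \emph{if} the singular values of the transformed solution decay algebraically or like $\exp(-ck^\beta)$, the ranks of the iterates grow at the corresponding rate. Three questions remain open there. First, the decay is not known, even for the test problems. Second, the constants depend on the medium. The contraction factor tends to one in thin and in diffusive slabs, and equals $0.9996$ in a tissue example. Third, the ranks are not compared with the smallest ranks needed to approximate the intensity itself in the energy norm.

Later work has addressed parts of these questions. Low-rank solvers with diffusion synthetic acceleration (DSA) are developed in \cite{GP25,GP26,HEGP26}; we know of no a priori rank bounds for them. Schlottbom \cite{S26} proves that DSA without rank truncation contracts at a rate of at most $0.2247$ in heterogeneous slabs, also after Galerkin discretization. For a related phonon model, Liu and Su \cite[Proposition~1]{LS26} bound the separation rank in the polar angle, uniformly in the Knudsen number, by the numerical rank of an exponential kernel. They assume a temperature of bounded variation along rays and evaluate the kernel rank numerically. The recent analysis of soft thresholding in \cite{BJSV26} again derives quasi-optimal ranks from assumed decay.

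In this paper we keep the thresholded iteration and replace the transformation. The main result, Theorem~\ref{thm:main}, holds for bounded coefficients with $0\le\sigma_s\le\sigma_t$ and $\sigma_t$ bounded away from zero, and for all tensor product Galerkin spaces containing the constants. All constants in it are absolute. It yields the following.
\begin{itemize}
\item \emph{A priori bounds.} Let $q$ have separation rank at most $r_q$, and let $\ell=\ln(e+\D/\e)$. Here $\D$, defined in \eqref{eq:D}, is the sum of the energy norm of $u$, an $L^\infty_\mu L^2_z$-norm of $q$ and the $L^2$-norm of $g$. The Galerkin solution is approximated to energy error $\e$ in $O(\ell+\ln(1+r_q))$ steps. All iterates have rank $O((1+r_q)\ell^2)$, also after back transformation.
\item \emph{Comparison with best approximations.} Without any decay assumption, every iterate has quasi-optimal rank in the transformed variables. The ranks are also within a logarithmic factor of the best ranks in the energy norm at a comparable tolerance.
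\end{itemize}
Theorem~\ref{thm:lower} shows that $\ell^2$ cannot be improved by any method. It applies to every source-free slab under one-sided isotropic illumination whose scattering ratio is H\"older continuous at the lit face. For piecewise linear elements in $z$ and piecewise constants on a uniform mesh in $\mu$, and fixed $r_q$, the total work is $O((J+N)(\ell^5+\ell\log N))$.

Several ingredients are borrowed. Deflation goes back to \cite{N87}, and the estimate behind it here is a form of the Fourier bound for DSA \cite{AL02,S26}. Separate low-rank representations for different parts of a solution are used for parabolic problems in \cite{BF24}. Deducing singular value decay from a matrix equation with low-rank right-hand side is classical \cite{P00,BB13,BT17}, but the resulting bounds depend on the spectra and hence on the mesh. We remove this dependence by showing that only $O(\ell)$ dyadic ranges of directions matter, in any medium and any Galerkin space.

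The paper is organized as follows. Section~\ref{sec:weak} fixes the variational setting, and Section~\ref{sec:prec} constructs the preconditioner. Section~\ref{sec:iter} contains the algorithm and the main theorem. Upper and lower bounds for the ranks are proved in Section~\ref{sec:rank}. Section~\ref{sec:real} treats the computational cost, and Section~\ref{sec:concl} lists what remains open.

\section{Weak formulation and Galerkin approximation}\label{sec:weak}

\subsection{Function spaces}
We write $v'=\partial_zv$, and $A\lesssim B$ if $A\le CB$ with an absolute constant $C$. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and those of the unweighted space $L^2(\partial\Omega_-)$ are $(\cdot,\cdot)_\partial$ and $|\cdot|_\partial$. Functions of one variable are regarded as functions on $\Omega$. Let $W^2(\Omega)=\{v\in L^2(\Omega):\mu v'\in L^2(\Omega)\}$. The rank of a function is the least $r$ for which it has the form $\sum_{i=1}^rx_i(z)y_i(\mu)$.

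\begin{lemma}\label{lem:trace}
Every $x\in H^1(0,Z)$ satisfies
\begin{equation}\label{eq:tr1}
x(0)^2+x(Z)^2\le 2Z^{-1}\|x\|^2+2\|x\|\|x'\|.
\end{equation}
If $v\in W^2(\Omega)$ has mean zero in $z$ for almost every $\mu$, then
\begin{equation}\label{eq:tr2}
|\sqrt\mu\,v|_\partial^2\le2\|v\|\|\mu v'\|,\qquad \|v\|\le Z\|v'\|.
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq:tr1}, integrate the derivative of $(2z/Z-1)x^2$. For \eqref{eq:tr2}, note that $v(\cdot,\mu)$ vanishes at some point, and integrate $(v^2)'$ and $v'$ from that point.
\end{proof}

\subsection{Weak formulation}
\begin{assumption}\label{ass}
(i) $q\in L^2(\Omega)$ and $|\sqrt\mu\,g|_\partial<\infty$. (ii) $\sigma_s,\sigma_t,\sigma_t^{-1}\in L^\infty(0,Z)$ and $0\le\sigma_s\le\sigma_t$.
\end{assumption}
In contrast to \cite{BBS}, absorption may vanish. Define
\begin{align*}
j(u,v)&=(\sigma_t^{-1}\mu u',\mu v')+(\sigma_tu,v),\\
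a(u,v)&=j(u,v)-(\sigma_sSu,v)+(\mu u,v)_\partial,\qquad b(v)=(q,v)+(\mu g,v)_\partial,
\end{align*}
and put $\|v\|_j^2=j(v,v)$ and $\|v\|_E^2=a(v,v)$. A weak solution of \eqref{eq:rte} is a function $u\in W^2(\Omega)$ with $a(u,v)=b(v)$ for all $v\in W^2(\Omega)$.

The change of variable $z\mapsto\int_0^z\sigma_t$ is bi-Lipschitz and preserves ranks and tensor product spaces. It replaces $(\sigma_t,\sigma_s,q)$ by $(1,\sigma_s/\sigma_t,q/\sigma_t)$ and leaves the values of $j$, $a$, $b$, and thus all Galerkin matrices, unchanged. \emph{In all proofs we therefore assume $\sigma_t=1$.} Then $Z$ is the optical thickness, $c:=\sigma_s/\sigma_t\in[0,1]$ is the scattering ratio, and
\begin{equation}\label{eq:energy}
\|v\|_E^2=\|\mu v'\|^2+\|v-Sv\|^2+\|\sqrt{1-c}\,Sv\|^2+|\sqrt\mu\,v|_\partial^2 .
\end{equation}

\begin{lemma}\label{lem:wp}
Under Assumption~\ref{ass} there is a unique weak solution. Moreover, $\|v\|\le C\|v\|_E$ on $W^2(\Omega)$, with $C$ depending on the medium.
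\end{lemma}
\begin{proof}
The forms are bounded by \eqref{eq:tr1}. Coercivity follows from \eqref{eq:energy} and
\[
\|\mu v\|\le\sqrt Z\,|\sqrt\mu\,v|_\partial+Z\|\mu v'\|,\qquad \|Sv\|=\sqrt3\,\|\mu Sv\|\le\sqrt3\,(\|\mu v\|+\|v-Sv\|).\qedhere
\]
\end{proof}

\subsection{Galerkin approximation}
Let $X\subset H^1(0,Z)$ and $Y\subset L^2(0,1)$ be subspaces of dimensions $J$ and $N$, \emph{both containing the constants}. Let $u^*\in V:=X\otimes Y$ be the Galerkin solution, so that $a(u^*,v)=b(v)$ for all $v\in V$ and $\|u^*\|_E\le\|u\|_E$.

Fix a basis $\{\psi_i\}$ of $X$, and let $\mathbf M$ and $\mathbf D$ be the matrices with entries $\int\sigma_t\psi_i\psi_k\,dz$ and $\int\sigma_t^{-1}\psi_i'\psi_k'\,dz$. Choose an orthonormal basis $\{H_n\}$ of $Y$ such that
\[
\int_0^1\mu^2H_nH_m\,d\mu=\mu_n^2\delta_{nm},\qquad 0<\mu_n<1 .
\]
If $v=\sum_nv_n(z)H_n(\mu)$ and $\mathbf v_n\in\mathbb R^J$ is the coefficient vector of $v_n$, then
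\begin{equation}\label{eq:jdiag}
\|v\|_j^2=\sum_n\mathbf v_n^T(\mathbf M+\mu_n^2\mathbf D)\mathbf v_n .
\end{equation}
We denote by $r_q$ any upper bound for the rank of the matrix $[(q,\psi_iH_n)]_{i,n}$. One may take $r_q=\rank q$ when this is finite, so $r_q=1$ for isotropic sources.

\section{Preconditioning via deflation and dyadic splitting}\label{sec:prec}
The forms $a$ and $j$ are not uniformly equivalent. In diffusive media the equivalence fails on functions of $z$ alone, and in thin media it fails on functions of $\mu$ alone. We show that there is no other obstruction.

\subsection{Deflation}
Let $V_0=X\otimes1+1\otimes Y$. Its elements have rank at most two. Let $Q_1$, $Q_2$ and $Q$ be the $j$-orthogonal projections of $V$ onto $X\otimes1$, $1\otimes Y$ and $V_0$, and let $P$ be the $a$-orthogonal projection onto $V_0$.

The constant $3/4$ in the next lemma corresponds to the DSA rate $1/4$ in \cite[Remark~4.4]{S26}. We give a direct proof based on the classical DSA symbol \cite{AL02}.

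\begin{lemma}\label{lem:dsa}
$Q_2$ is the mean value in $z$, and $I-Q=(I-Q_2)(I-Q_1)$. For all $v\in V$,
\[
\tfrac34\|(I-Q)v\|_j^2\le\tfrac34\|(I-Q_1)v\|_j^2\le\|v\|_E^2 .
\]
\end{lemma}
\begin{proof}
Choose an $L^2$-orthonormal basis $\{x_i\}$ of $X$ with $(x_i',x_k')=\xi_i^2\delta_{ik}$ and $x_1$ constant. For $v=\sum_ix_i\otimes y_i$ and $p_i=1+\xi_i^2\mu^2$,
\[
\|v\|_j^2=\sum_i\int_0^1p_iy_i^2\,d\mu,\qquad\|Sv\|^2=\sum_i\Big(\int_0^1y_i\,d\mu\Big)^2 .
\]
Thus $Q_1$ replaces each $y_i$ by its $p_i$-weighted mean, and $Q_2$ keeps only the term $i=1$. The two projections commute, which proves everything except the last inequality.

Since $\|v\|_E^2\ge\|v\|_j^2-\|Sv\|^2$, it remains to show that
\begin{equation}\label{eq:mode}
\int py^2-\Big(\int y\Big)^2\ge\frac34\int p\tilde y^2
\end{equation}
whenever $p=1+\xi^2\mu^2$ and $y=m+\tilde y$ with $m\in\mathbb R$ and $\int p\tilde y=0$. This is clear for $\xi=0$. For $\xi>0$ put $\bar p=\int p=1+\xi^2/3$. The identity
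\[
\frac{d}{d\xi}\Big(\frac\xi4+\frac{3\xi}{4\bar p}-\arctan\xi\Big)=\frac{\xi^2(\xi^2-3)^2}{4(1+\xi^2)(3+\xi^2)^2}\ge0
\]
shows that $\int p^{-1}=\xi^{-1}\arctan\xi\le\frac14+\frac3{4\bar p}$. By the Cauchy--Schwarz inequality,
\[
\Big(\int\tilde y\Big)^2=\Big(\int p\tilde y\,(p^{-1}-\bar p^{-1})\Big)^2\le\Big(\int p^{-1}-\bar p^{-1}\Big)\int p\tilde y^2\le\frac{1-\bar p^{-1}}4\int p\tilde y^2 .
\]
Consequently,
\[
\Big(\int y\Big)^2\le\bar pm^2+\frac1{1-\bar p^{-1}}\Big(\int\tilde y\Big)^2\le\bar pm^2+\frac14\int p\tilde y^2 .
\]
As $\int py^2=\bar pm^2+\int p\tilde y^2$, this proves \eqref{eq:mode}.
\end{proof}

We define the deflated form on $V$ by
\[
\hat a(w,v)=a\big((I-P)w,(I-P)v\big)+j(Qw,Qv).
\]

\begin{lemma}\label{lem:equiv}
For all $w\in V$ we have $\frac34\|w\|_j^2\le\hat a(w,w)\le2\|w\|_j^2$.
\end{lemma}
\begin{proof}
We claim that
\[
\tfrac34\|(I-Q)w\|_j^2\le\|(I-P)w\|_E^2\le\|(I-Q)w\|_E^2\le2\|(I-Q)w\|_j^2 .
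\]
The first inequality is Lemma~\ref{lem:dsa} for $(I-P)w$, because $(I-Q)(I-P)=I-Q$. The second is the minimality of $P$. The third follows from \eqref{eq:tr2}, since $(I-Q)w$ has mean zero in $z$. Adding $\|Qw\|_j^2$ gives the assertion.
\end{proof}

Our new unknown is $w^*=(I-Q)u^*$. For $w\in V$, let $u_w$ be the unique element of $w+V_0$ with $a(u_w,v_0)=b(v_0)$ for all $v_0\in V_0$. Then $u_w-u^*=(I-P)(w-w^*)$ and $Qw^*=0$. Hence
\begin{gather}
\rank u_w\le\rank w+2,\qquad\|u_w-u^*\|_E^2\le\hat a(w-w^*,w-w^*),\label{eq:back}\\
\hat a(w-w^*,v)=a(u_w,v)-b(v)+j(Qw,v)\qquad\text{for all }v\in V.\label{eq:res}
\end{gather}
In particular, the residual of $w$ can be computed from the data.

\subsection{Dyadic splitting of the directions}
For integers $l\ge0$ let $I_l=\{n:2^{-l-1}<\mu_n^2\le2^{-l}\}$. We call the nonempty sets $I_l$ \emph{bands} and denote their number by $L$. For each band, take a Cholesky factorization $\mathbf M+2^{-l}\mathbf D=\mathbf T_l\mathbf T_l^T$. To $w\in V$ with coefficient vectors $\mathbf w_n$ we assign the block diagonal matrix
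\begin{equation}\label{eq:W}
\W=\diag\big(\W^{(l)}\big)_l,\qquad\W^{(l)}=\mathbf T_l^T[\mathbf w_n]_{n\in I_l}\in\mathbb R^{J\times\#I_l}.
\end{equation}
This is a bijection from $V$ onto the space $\mathcal H$ of all matrices with this block structure, which we equip with the Frobenius inner product. By \eqref{eq:jdiag}, and since $\rank\W=\sum_l\rank\W^{(l)}$,
\begin{equation}\label{eq:iso}
\tfrac12\nF\W^2\le\|w\|_j^2\le\nF\W^2,\qquad\max_l\rank\W^{(l)}\le\rank w\le\rank\W .
\end{equation}
So passing from $\W$ back to $w$ does not increase the rank, unlike the application of an exponential sum.

\section{Transformed linear system and iterative method}\label{sec:iter}
Let $\A:\mathcal H\to\mathcal H$ represent $\hat a$ in the coordinates \eqref{eq:W}, and let $\W^*$ correspond to $w^*$. We solve
\[
\A\W^*=\F ,
\]
where $\F$ is obtained from \eqref{eq:res} with $w=0$. By Lemma~\ref{lem:equiv}, Lemma~\ref{lem:dsa} and \eqref{eq:iso},
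\begin{equation}\label{eq:spec}
\tfrac38I\le\A\le2I,\qquad\|I-\tfrac{16}{19}\A\|\le\tfrac{13}{19},\qquad\nF{\W^*}^2\le\tfrac83\|u\|_E^2 .
\end{equation}
The next lemma will control both the cost of a step and the singular values of $\W^*$. Put
\[
\mathbf K_l=2^{-l}\mathbf T_l^{-1}\mathbf D\mathbf T_l^{-T},\qquad\boldsymbol\Theta_l=\diag(1-2^l\mu_n^2)_{n\in I_l},
\]
and note that $\|\mathbf K_l\|_2\le1$ and $\|\boldsymbol\Theta_l\|_2\le\frac12$.

\begin{lemma}\label{lem:res}
For every $\W\in\mathcal H$ and every band,
\[
(\A\W-\F)^{(l)}=\W^{(l)}-\mathbf K_l\W^{(l)}\boldsymbol\Theta_l-\mathbf G^{(l)},
\]
where $\mathbf G^{(l)}$ depends on $\W$ and has rank at most $r_q+5$.
\end{lemma}
\begin{proof}
Write $u_w-w+Qw=x(z)+y(\mu)\in V_0$. The right-hand side of \eqref{eq:res} equals
\begin{equation}\label{eq:res2}
j(w,v)+(\mu^2x',v')+(x-cSu_w,v)+(y,v)+(\mu(u_w-g),v)_\partial-(q,v).
\end{equation}
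Evaluating a functional at $v=\psi_iH_n$ gives a $J\times N$ matrix. The functional is represented in $\mathcal H$ by the blocks obtained by applying $\mathbf T_l^{-1}$ to the columns with $n\in I_l$. The five terms after $j(w,v)$ give matrices of rank at most $1,1,1,2$ and $r_q$. The term $j(w,v)$ gives the columns
\[
(\mathbf M+\mu_n^2\mathbf D)\mathbf w_n=\mathbf T_l\mathbf T_l^T\mathbf w_n-2^{-l}(1-2^l\mu_n^2)\mathbf D\mathbf w_n,
\]
and hence the block $\W^{(l)}-\mathbf K_l\W^{(l)}\boldsymbol\Theta_l$.
\end{proof}

\subsection{Rank controlled iteration}
The soft thresholding operator $\mathcal S_\delta$ replaces each singular value $\sigma$ of a matrix by $\max\{\sigma-\delta,0\}$. On $\mathcal H$ it acts block by block. The map $I-\mathcal S_\delta$ is the metric projection onto the convex set $\{\|\cdot\|_2\le\delta\}$, so $\mathcal S_\delta$ and $I-\mathcal S_\delta$ are both nonexpansive in the Frobenius norm. Algorithm~\ref{alg} is the iteration of \cite{BS17,BBS} with geometrically decreasing thresholds, as in the a priori rules of \cite{BS17}. None of its parameters depends on the medium or on a decay rate.

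\begin{algorithm}[ht]
\caption{Thresholded Richardson iteration with tolerance $\e$}\label{alg}
\begin{algorithmic}[1]
\STATE $\W_0:=0$, $\R_0:=-\F$, $\delta_0:=\frac83\nF\F$, $k:=0$
\WHILE{$\nF{\R_k}>\frac38\e$}
\STATE $\W_{k+1}:=\mathcal S_{\delta_k}(\W_k-\frac{16}{19}\R_k)$
\STATE $\R_{k+1}:=\A\W_{k+1}-\F$, \ $\delta_{k+1}:=\frac{16}{19}\delta_k$, \ $k\leftarrow k+1$
\ENDWHILE
\STATE $\W^\e:=\W_k$, $u^\e:=u_k$
\end{algorithmic}
\end{algorithm}

Here $u_k:=u_{w_k}$, where $w_k\in V$ corresponds to $\W_k$. We compare the ranks of the iterates with the optimal ranks
\begin{align*}
r^*(\eta)&=\min\{\rank\W:\W\in\mathcal H,\ \nF{\W-\W^*}\le\eta\},\\
r_E(\eta)&=\min\{\rank v:v\in V,\ \|v-u^*\|_E\le\eta\}.
\end{align*}
The size of the problem is measured by
\begin{equation}\label{eq:D}
\D=\|u\|_E+\operatorname*{ess\,sup}_{0<\mu<1}\|\sigma_t^{-1/2}q(\cdot,\mu)\|_{L^2(0,Z)}+|g|_\partial\in[0,\infty],
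\end{equation}
and we set $\ell_0=\ln(e+\|u\|_E/\e)$ and $\ell=\ln(e+\D/\e)\ge\ell_0$. If $q=0$, then $\D\le2|g|_\partial$ in every medium.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $X$ and $Y$ contain the constants, and let $\e>0$. Algorithm~\ref{alg} stops after
\begin{equation}\label{eq:steps}
k_\e\le1+6\ln\max\big\{1,\ 210\sqrt{r^*(\e/68)}\,\nF{\W^*}/\e\big\}
\end{equation}
steps, with $\nF{\W^\e-\W^*}\le\e$ and $\|u^\e-u^*\|_E\le\e$. For all $k\le k_\e$ we have $\rank u_k\le\rank\W_k+2$, and the following bounds hold with an absolute constant $C$:
\begin{enumerate}
\item[(i)] $\rank\W_k\le38\,r^*(\nF{\W_k-\W^*}/13)$ and $\rank\W_k\le38\,r^*(\e/68)$;
\item[(ii)] $\rank\W_k\le C\min\{L,\ell\}\,\big(1+r_E(\e/136)\big)$;
\item[(iii)] $\rank\W_k\le C(1+r_q)\,\ell_0\min\{L,\ell\}$ and $k_\e\le C\big(\ell_0+\ln(1+r_q)+\ln\min\{L,\ell\}\big)$.
\end{enumerate}
In particular, if $\D<\infty$, then for all media and all $X$, $Y$,
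\[
\rank u_k\le C(1+r_q)\ln^2(e+\D/\e),\qquad k_\e\le C\ln\big((1+r_q)(e+\D/\e)\big).
\]
\end{theorem}

Parts (ii) and (iii) are proved in Section~\ref{sec:proof}. We prove the remaining statements now, by a variant of the perturbation arguments in \cite{BS17}.

\begin{proof}[Proof of the error bounds, of \eqref{eq:steps} and of (i)]
The bound for $\rank u_k$ follows from \eqref{eq:back} and \eqref{eq:iso}. Let $e_k=\nF{\W_k-\W^*}$. On termination, \eqref{eq:spec} and \eqref{eq:back} give
\[
e_k\le\tfrac83\nF{\R_k}\le\e,\qquad\|u_k-u^*\|_E^2\le\nF{\R_k}\,e_k\le\e^2 .
\]
If $\W^*=0$, no step is taken. Otherwise let $\sigma_i^*$ be the singular values of $\W^*$, and put
\[
h(\delta)^2=\nF{\W^*-\mathcal S_\delta\W^*}^2=\sum_i\min\{\sigma_i^*,\delta\}^2,\qquad h_k=h(\delta_k).
\]
Since $h(\delta)/\delta$ is nonincreasing, $h_{k+1}\ge\frac{16}{19}h_k$. Splitting the sum after $r=r^*(h_k/2)$ terms gives $h_k^2\le r\delta_k^2+h_k^2/4$, that is,
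\begin{equation}\label{eq:h}
h_k^2/\delta_k^2\le\tfrac43\,r^*(h_k/2).
\end{equation}

By \eqref{eq:spec}, $\nF{\W^*}\le\delta_0\le\frac{16}3\nF{\W^*}$, and so $e_0=h_0$. The matrix $\mathbf Z_k=\W_k-\frac{16}{19}\R_k$ satisfies $\nF{\mathbf Z_k-\W^*}\le\frac{13}{19}e_k$. Nonexpansiveness of $\mathcal S_{\delta_k}$ and of $I-\mathcal S_{\delta_k}$ yields
\[
e_{k+1}\le\tfrac{13}{19}e_k+h_k,\qquad\delta_k\sqrt{\rank\W_{k+1}}\le\nF{\mathbf Z_k-\mathcal S_{\delta_k}\mathbf Z_k}\le\tfrac{13}{19}e_k+h_k .
\]
If $e_k\le\frac{19}3h_k$, the common right-hand side is at most $\frac{16}3h_k\le\frac{19}3h_{k+1}$. By induction,
\begin{equation}\label{eq:ind}
e_k\le\frac{19}3h_k,\qquad\rank\W_{k+1}\le\frac{256}9\frac{h_k^2}{\delta_k^2}\le\frac{256}9\frac{h_{k+1}^2}{\delta_{k+1}^2}.
\end{equation}
By \eqref{eq:h}, both $\W_k$ and $\W_{k+1}$ therefore have rank at most $38\,r^*(h_k/2)$. Since $h_k/2\ge e_k/13$, the first bound in (i) follows.

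If the step from $k$ to $k+1$ is executed, then $\frac38\e<\nF{\R_k}\le2e_k\le\frac{38}3h_k$, so $h_k/2>\e/68$. This gives the second bound in (i). Together with \eqref{eq:h} it also gives
\[
\frac\e{68}<\sqrt{\frac{r^*(\e/68)}3}\,\Big(\frac{16}{19}\Big)^k\frac{16}3\nF{\W^*}.
\]
As $\ln(19/16)>1/6$, this implies \eqref{eq:steps}.
\end{proof}

\begin{remark}
The two estimates of \cite[Section~4.1]{BBS} hold for our $\W^*$ with constants independent of the medium. If $\sigma_i^*\le Bi^{-1/p}$ with $0<p<2$, then $h(\delta)^2\le C_pB^p\delta^{2-p}$. With $\e_k=B^{p/2}\delta_k^{1-p/2}$ and $s=1/p-1/2$, \eqref{eq:ind} gives $e_k=O(\e_k)$ and $\rank\W_k=O((B/\e_k)^{1/s})$. If $\sigma_i^*\le c_1\exp(-c_2i^\beta)$, then $h(\delta)^2=O(\delta^2(1+|\ln\delta|)^{1/\beta})$, and $\rank\W_k=O((1+|\ln\delta_k|)^{1/\beta})$.

Our $\W^*$ is not the same matrix as the transformed solution in \cite{BBS}. Parts (ii) and (iii), however, bound the rank of the intensity $u_k$ by quantities that do not involve $\W^*$.
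\end{remark}

\section{Low-rank approximability of the solution}\label{sec:rank}

\subsection{Approximation within a band}
\begin{lemma}\label{lem:band}
For every band and every integer $m\ge0$, the block $\W^{*(l)}$ has an approximation of rank at most $m(r_q+5)$ with Frobenius error at most $2^{-m}\nF{\W^{*(l)}}$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:res} gives $\W^{*(l)}=\mathbf G^{(l)}+\mathbf K_l\W^{*(l)}\boldsymbol\Theta_l$. Iterating this identity, we obtain
\[
\W^{*(l)}-\sum_{i<m}\mathbf K_l^i\mathbf G^{(l)}\boldsymbol\Theta_l^i=\mathbf K_l^m\W^{*(l)}\boldsymbol\Theta_l^m .\qedhere
\]
\end{proof}

\subsection{Decay across the bands}
For $t>0$, let $\Pi_t$ delete the terms with $\mu_n>t$ from an expansion $\sum_nv_nH_n$. This projection is $j$-orthogonal and commutes with $Q_2$. Let $Z_*=\min\{1,\int_0^Z\sigma_t\,dz\}$. We show that $w^*$ is concentrated on the directions with $\mu_n\approx Z_*$.

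The difficulty is that the boundary form $(\mu\cdot,\cdot)_\partial$ need not be diagonal in the basis $\{H_n\}$, and so couples all bands. We treat this coupling by a hole-filling argument, a device from elliptic regularity theory \cite{W71}.

\begin{lemma}\label{lem:tail}
Let $\D<\infty$. There is an absolute constant $\alpha\in(0,\frac12]$ such that
\begin{align}
\|\Pi_tw^*\|_j^2&\lesssim(t/Z_*)^\alpha\,\D^2&&\text{for }0<t\le Z_*,\label{eq:low}\\
\|(I-\Pi_t)w^*\|_j^2&\lesssim(Z_*/t)\,\D^2&&\text{for }t\ge Z_*.\label{eq:high}
\end{align}
\end{lemma}
\begin{proof}
Let $\phi=Q_1u^*$ and $\tilde u=u^*-\phi$, so that $w^*=(I-Q_2)\tilde u$. The Galerkin equation reads
\begin{equation}\label{eq:tilde}
j(\tilde u,v)=(f,v)+(\mu(g-u^*),v)_\partial-(\mu\phi',\mu v')\qquad\text{for all }v\in V,
\end{equation}
where $f=q+cSu^*-\phi=q+S\tilde u-(1-c)Su^*$. We have
\begin{equation}\label{eq:apriori}
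\|\tilde u\|_j\lesssim\D,\qquad\operatorname*{ess\,sup}_\mu\|f(\cdot,\mu)\|_{L^2(0,Z)}\lesssim\D,\qquad\|\phi'\|\lesssim\D,\qquad|\phi|_\partial\lesssim Z_*^{-1/2}\D .
\end{equation}
The first bound is Lemma~\ref{lem:dsa}, and the second then follows from \eqref{eq:energy}. For the other two, use $\|\phi'\|=\sqrt3\,\|\mu(u^*-\tilde u)'\|$ and $|\phi|_\partial=\sqrt2\,|\sqrt\mu\,(u^*-\tilde u)|_\partial$, together with \eqref{eq:tr1} for $\tilde u$.

\emph{Step 1: an inequality for small $\mu_n$.} Let $t\le Z_*$ and $v=\Pi_t\tilde u$. Write $\tilde u=\sum_n\tilde u_nH_n$ and $E_n=\|\tilde u_n\|^2+\mu_n^2\|\tilde u_n'\|^2$, so that $\sum_nE_n=\|\tilde u\|_j^2$. By \eqref{eq:tr1},
\[
\tilde u_n(0)^2+\tilde u_n(Z)^2\le(2/Z+1/\mu_n)E_n .
\]
The $H_n$ are orthogonal for both weights $1$ and $\mu^2$, and therefore
\begin{equation}\label{eq:bd}
|\mu v|_\partial^2\le3t\|v\|_j^2,\qquad|\tilde u-v|_\partial^2\lesssim\frac{\D^2}{Z_*}+\sum_{\mu_n>t}\frac{E_n}{\mu_n}.
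\end{equation}
We test \eqref{eq:tilde} with $v$. The left-hand side is $\|v\|_j^2$, and we bound the three terms on the right.

Since $\|\mu v\|\le t\|v\|$, the Cauchy--Schwarz inequality with weight $1+\mu^2/t^2$ gives
\[
\Big(\int_0^1\|v(\cdot,\mu)\|_{L^2(0,Z)}\,d\mu\Big)^2\le\frac{\pi t}2\big(\|v\|^2+t^{-2}\|\mu v\|^2\big)\le\pi t\|v\|^2 .
\]
Hence $|(f,v)|\lesssim\sqrt t\,\D\|v\|_j$. Next, $u^*=\phi+(\tilde u-v)+v$ and $(\mu v,v)_\partial\ge0$, so
\[
(\mu(g-u^*),v)_\partial\le\big(|g|_\partial+|\phi|_\partial+|\tilde u-v|_\partial\big)\,|\mu v|_\partial .
\]
Finally, expand $1=\sum_n\beta_nH_n$, where $\sum_n\beta_n^2=1$. Then
\[
|(\mu\phi',\mu v')|=\Big|\sum_{\mu_n\le t}\beta_n\mu_n^2(\phi',\tilde u_n')\Big|\le t\|\phi'\|\|v\|_j .
\]
Inserting \eqref{eq:apriori} and \eqref{eq:bd}, we find an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:hole}
\sum_{\mu_n\le t}E_n\le C_0\Big(\frac{t}{Z_*}\D^2+t\sum_{\mu_n>t}\frac{E_n}{\mu_n}\Big)\qquad\text{for }0<t\le Z_* .
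\end{equation}

\emph{Step 2: proof of \eqref{eq:low}.} The function $G(t)=\sum_nE_n\min\{1,t/\mu_n\}$ is continuous and piecewise linear. Away from the points $\mu_n$,
\[
G'(t)=\sum_{\mu_n>t}E_n/\mu_n,\qquad G(t)-tG'(t)=\sum_{\mu_n\le t}E_n .
\]
With $\alpha=1/(C_0+1)$, inequality \eqref{eq:hole} implies $\alpha G-tG'\le t\D^2/Z_*$. Equivalently, $(t^{-\alpha}G)'\ge-t^{-\alpha}\D^2/Z_*$. Integration from $t$ to $Z_*$ yields
\[
G(t)\le(t/Z_*)^\alpha\big(G(Z_*)+2\D^2\big)\lesssim(t/Z_*)^\alpha\D^2 .
\]
This proves \eqref{eq:low}, because $\|\Pi_tw^*\|_j^2\le\|\Pi_t\tilde u\|_j^2\le G(t)$.

\emph{Step 3: proof of \eqref{eq:high}.} For $t\ge1$ the left-hand side vanishes, so let $Z_*=Z\le t<1$. If $v\in V$ has mean zero in $z$, then \eqref{eq:tilde}, \eqref{eq:apriori} and \eqref{eq:tr2} give
\begin{equation}\label{eq:thin}
|j(\tilde u,v)+(\mu\phi',\mu v')|\lesssim\D\big(Z\|v'\|+(Z\|v'\|\|\mu v'\|)^{1/2}\big).
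\end{equation}
First take $v=\phi-Q_2\phi\in X\otimes1$. Then $j(\tilde u,v)=0$, and we obtain $\|\phi'\|\lesssim\sqrt Z\,\D$. Now take $v=(I-\Pi_t)w^*=(I-\Pi_t)(I-Q_2)\tilde u$. Then $j(\tilde u,v)=\|v\|_j^2$ and $\|v'\|\le\|v\|_j/t$. Thus \eqref{eq:thin} gives
\[
\|v\|_j\lesssim\big(\sqrt Z+Z/t+\sqrt{Z/t}\big)\D\lesssim\sqrt{Z/t}\,\D .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}\label{sec:proof}
Put $\eta=\e/136$. By (i), it suffices to bound $r^*(2\eta)$.

We first choose a set $\Lambda$ of bands with $\#\Lambda\lesssim\min\{L,\ell\}$ such that the blocks of $\W^*$ outside $\Lambda$ have total Frobenius norm at most $\eta$. If $L\le\ell$, take all bands. Otherwise $\D<\infty$. For $T\ge1$, take the bands that contain an index with $Z_*/T<\mu_n\le Z_*T$. There are at most $4\log_2T+2$ of them. By Lemma~\ref{lem:tail} and \eqref{eq:iso}, the remaining blocks have squared norm $\lesssim T^{-\alpha}\D^2$. A choice with $\ln T\lesssim\ell$ therefore suffices.

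For (ii), let $v\in V$ have rank $r_E(\eta)$ and satisfy $\|v-u^*\|_E\le\eta$, and let $\W$ correspond to $(I-Q)v$. By Lemma~\ref{lem:dsa} and \eqref{eq:iso}, we have $\nF{\W-\W^*}^2\le\frac83\eta^2$, and each block of $\W$ has rank at most $r_E(\eta)+2$. After the blocks outside $\Lambda$ are set to zero, the squared error is at most $\frac83\eta^2+\eta^2\le4\eta^2$. Hence $r^*(2\eta)\le\#\Lambda\,(r_E(\eta)+2)$.

For (iii), let $m\ge0$ be the least integer with $2^{-m}\nF{\W^*}\le\eta$. By \eqref{eq:spec}, $m\lesssim\ell_0$. Apply Lemma~\ref{lem:band} to the blocks in $\Lambda$ and set the others to zero. The squared error is at most $2\eta^2$, so
\[
r^*(2\eta)\le\#\Lambda\,m\,(r_q+5)\lesssim(1+r_q)\,\ell_0\min\{L,\ell\}.
\]
Inserting this bound and \eqref{eq:spec} into \eqref{eq:steps} gives the estimate for $k_\e$.\qed

\subsection{A lower bound}
The square of the logarithm is forced by the boundary layer $e^{-z/\mu}$. Let $d_r$ be the distance in $L^2((0,1)^2)$ from this function to the functions of rank at most $r$. Root-exponential decay of singular values is well known for related Hankel operators \cite{W66}. We need only the following elementary estimate.

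\begin{lemma}\label{lem:exp}
With $n=r+1$ we have $d_r\ge\frac1{12}n^{-3/2}e^{-6\sqrt n}$.
\end{lemma}
\begin{proof}
Let $\tau=n^{-1/2}$ and $0<s\le1/(6n)$. For $k=1,\dots,n$ put $\nu_k=se^{-k\tau}$ and $\chi_k(z)=\sqrt{2/\nu_k}\,e^{-z/\nu_k}$. The Gram matrix of the $\chi_k$ in $L^2(0,\infty)$ has the entries
\[
\sech\frac{(k-m)\tau}2=\int_{\mathbb R}e^{\mathrm i(k-m)\tau\xi}\sech(\pi\xi)\,d\xi .
\]
Restricting the integral in its quadratic form to $|\xi|\le\pi/\tau$ shows that its least eigenvalue is at least $(2\pi/\tau)\sech(\pi^2/\tau)\ge2e^{-10\sqrt n}$. The Gram matrix in $L^2(1,\infty)$ has trace $\sum_ke^{-2/\nu_k}\le ne^{-12n}\le e^{-10\sqrt n}$. So the Gram matrix in $L^2(0,1)$ has least eigenvalue at least $e^{-10\sqrt n}$.

Let $X_r\subset L^2(0,1)$ have dimension at most $r$, and put $\Delta(\mu)=\operatorname{dist}(e^{-\cdot/\mu},X_r)^2$. The Eckart--Young theorem gives
\[
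\sum_{k=1}^n\frac2{\nu_k}\Delta(\nu_k)=\sum_{k=1}^n\operatorname{dist}(\chi_k,X_r)^2\ge e^{-10\sqrt n}.
\]
We multiply by $s$ and integrate over $0<s<1/(6n)$ to obtain
\[
2ne^{2\sqrt n}\int_0^1\Delta\,d\mu\ge\frac{e^{-10\sqrt n}}{72n^2}.
\]
The infimum of $\int_0^1\Delta\,d\mu$ over all $X_r$ is $d_r^2$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold with $q=0$, $g(0,\cdot)=1$ and $g(Z,\cdot)=0$. Suppose that $c=\sigma_s/\sigma_t$ satisfies $|c(z)-c_0|\le C_cz^\gamma$ almost everywhere, for some $c_0\in[0,1]$ and $C_c,\gamma>0$. Then there is a constant $C$, depending on the medium, such that
\[
\|u-v\|_E\ge e^{-C\sqrt{r+1}}\qquad\text{for all }r\ge0\text{ and all }v\in W^2(\Omega)\text{ with }\rank v\le r .
\]
\end{theorem}
\begin{proof}
We may assume $\gamma\le1/2$. Put $f=cSu$. Solving \eqref{eq:rte} for fixed $\mu$ gives $u=\frac12(\varphi_++\varphi_-)$ and $\mu u'=\frac12(\varphi_--\varphi_+)$, where
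\begin{equation}\label{eq:char}
\varphi_+=e^{-z/\mu}+\frac1\mu\int_0^ze^{-(z-s)/\mu}f(s)\,ds,\qquad\varphi_-=\frac1\mu\int_z^Ze^{-(s-z)/\mu}f(s)\,ds .
\end{equation}
Averaging in $\mu$ yields a fixed point equation for $Su$. In it, $cSu$ is integrated against a symmetric nonnegative kernel with row integrals at most $\int_0^1(1-e^{-Z/\mu})\,d\mu<1$. The fixed point map is thus a contraction on $L^2(0,Z)$, and by \eqref{eq:char} it preserves the set of functions with values in $[0,1]$. Hence $f$, $\varphi_\pm$ and $u$ take values in $[0,1]$, and $|u'|\le1/\mu$. It follows that
\[
|Su(z)-Su(0)|\le\int_0^1\min\{1,z/\mu\}\,d\mu\le2\sqrt z .
\]
Moreover, $Su(0)<1$, because $\varphi_-(0,\mu)\le1-e^{-Z/\mu}$. Thus $f(s)=f_0+O(s^\gamma)$ with $f_0=c_0Su(0)<1$.

Replacing $f$ by $f_0$ in \eqref{eq:char} changes $u$ by $O(z^\gamma+\mu^\gamma)$. With $\kappa=(1-f_0)/2>0$, this means
\[
u=f_0+\kappa e^{-z/\mu}-\tfrac12f_0e^{-(Z-z)/\mu}+O(z^\gamma+\mu^\gamma).
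\]
So there is $C_1>0$ such that $|u-f_0-\kappa e^{-z/\mu}|\le C_1t^\gamma$ on $(0,t)^2$ for all $t\le t_0:=\min\{1,Z/2\}$. The function $v-f_0$ has rank at most $r+1$, and $e^{-z/\mu}$ is invariant under simultaneous scaling of $z$ and $\mu$. Therefore
\[
\|u-v\|\ge\|u-v\|_{L^2((0,t)^2)}\ge t\,(\kappa d_{r+1}-C_1t^\gamma).
\]
Choose $t=\min\{t_0,(\kappa d_{r+1}/(2C_1))^{1/\gamma}\}$ and apply Lemmas~\ref{lem:exp} and~\ref{lem:wp}.
\end{proof}

\begin{corollary}\label{cor:opt}
In the setting of Theorem~\ref{thm:lower} there are $c_1,\e_0>0$, depending on the medium, with the following property. If $\e\le\e_0$ and $\|u-u^*\|_E\le\e$, then
\[
\|u-u^\e\|_E\le2\e\qquad\text{and}\qquad\rank u^\e\lesssim\ln^2(1/\e),
\]
while every $v\in W^2(\Omega)$ with $\|u-v\|_E\le2\e$ has rank at least $c_1\ln^2(1/\e)$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main}, where $r_q=0$ and $\D\le2$, with Theorem~\ref{thm:lower}.
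\end{proof}

\section{Numerical realization}\label{sec:real}
We consider the two discretizations used in \cite{BBS}. In both, $X$ consists of continuous piecewise linear functions, so $\mathbf M$ and $\mathbf D$ are tridiagonal and each $\mathbf T_l$ is bidiagonal.

\subsection{$P_N$-FEM and $S_N$-FEM methods}
In the $P_N$-FEM method, $Y$ consists of the even polynomials of degree at most $2N-2$. Gauss quadrature shows that the $\mu_n$ are the positive zeros of the Legendre polynomial of degree $2N$, so $\mu_n\gtrsim1/N$.

In the $S_N$-FEM method, $Y$ consists of the piecewise constants on $N$ equal intervals. The $H_n$ are normalized indicator functions, and $\mu_n^2\ge1/(3N^2)$. In both methods, therefore, $L\lesssim\ln(N+1)$.

\subsection{Computational complexity}
We assume exact arithmetic and count $O(r^3)$ operations for the singular value decomposition of an $r\times r$ matrix. The one-dimensional matrices, the boundary loads, and a factorization of the source matrix with $r_q$ terms are taken as given.

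\begin{proposition}\label{prop:cost}
For the $S_N$-FEM method, one step of Algorithm~\ref{alg} can be carried out in
\[
O\big((J+N)(r^2+L(1+r_q)^2)\big)
\]
operations, where $r=\max_k\rank\W_k$. For fixed $r_q$ and $\D<\infty$, the function $u^\e$ is thus obtained in factorized form in $O((J+N)(\ell^5+\ell\log N))$ operations, with a constant depending only on $r_q$.
\end{proposition}
\begin{proof}
The factors $\mathbf T_l$ cost $O(JL)$ operations. Applying $Q$ to a function of rank $r$ requires a tridiagonal solve with $\mathbf M+\mathbf D/3$ and a mean value, so it costs $O((J+N)(r+1))$.

To compute $u_w$, we solve a Galerkin problem for $x(z)+y(\mu)\in V_0$. Its quadratic form is
\[
\tfrac13\|x'\|^2+\|\sqrt{1-c}\,x\|^2+\tfrac12\big(x(0)^2+x(Z)^2\big)+\int_0^1(Z+2\mu)y^2\,d\mu
\]
plus
\[
2\int(1-c)x\,dz\int y\,d\mu+2\big(x(0)+x(Z)\big)\int\mu y\,d\mu-\int c\,dz\,\Big(\int y\,d\mu\Big)^2 .
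\]
We add $(\int y\,d\mu)^2$, which removes the kernel spanned by $(x,y)=(1,-1)$ and does not change $x+y$. The resulting matrix is invertible and differs from a positive definite tridiagonal matrix by a term of rank at most five. By the Woodbury formula, a solve costs $O(J+N)$.

The terms of \eqref{eq:res2} are now available in factorized form. Let $r_l=\rank\W_k^{(l)}$. By Lemma~\ref{lem:res}, the $l$th blocks of $\R_k$ and of $\W_k-\frac{16}{19}\R_k$ have factorizations with $2r_l+r_q+5$ terms. Forming them and computing their singular value decompositions by QR factorization costs $O((J+N)(r_l+r_q+1)^2)$. Summing over the bands gives the cost of a step, and Theorem~\ref{thm:main}(iii) gives the total.
\end{proof}

For the $P_N$-FEM method the angular boundary matrix is dense. Theorem~\ref{thm:main} applies to it unchanged, but we do not claim the operation count of Proposition~\ref{prop:cost}.

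\begin{remark}
In the tissue example of \cite[Section~6.3]{BBS}, between $13\,857$ and $15\,805$ iterations are reported for the tolerance $10^{-4}$. There $q=0$, $0\le g(0,\cdot)\le2.4$, $g(Z,\cdot)=0$ and $N\le1024$. Hence $\|u\|_E\le|\sqrt\mu\,g|_\partial<1.7$, $\nF{\W^*}<2.8$ and $r^*\le N\le1024$. By \eqref{eq:steps}, Algorithm~\ref{alg} reaches the energy error $10^{-5}$ in at most $129$ steps. The coercivity constant in \cite{BBS} exceeds $1/41$ for this medium, so the error in the $W^2(\Omega)$-norm used there is then below $10^{-4}$. The figure $129$ is a proved bound; we report no numerical experiments.
\end{remark}

\section{Conclusions and possible extensions}\label{sec:concl}
For isotropic scattering in a slab, the rank estimates of the thresholded Richardson iteration need no hypothesis on the singular values of the solution and no condition on the optical regime. For sources of fixed rank and $\D<\infty$, a logarithmic number of steps and a squared logarithmic rank suffice on every tensor product space containing the constants. For the problems of Corollary~\ref{cor:opt}, the computed intensity has the smallest possible rank up to a factor depending on the medium.

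For general data, the comparison with best approximations in the energy norm still contains the factor $\min\{L,\ell\}$. We have not optimized the exponent $\alpha$, which enters the constant in the mesh-independent bounds. Anisotropic scattering and several space dimensions are not covered. The latter would need a new idea, since the streaming term is then no longer a single Kronecker product.

\end{document}
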